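# Learning in Positive and Universal Numberings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard the grammar equivalence problem of a hypotheses space must be if no learning power is to be lost. We show that every behaviourally correctly learnable class can be learnt in a numbering whose equivalence problem is recursively enumerable. Thus semantic convergence can always be replaced by convergence up to verifiable equivalence. However, if the numbering has to contain all recursively enumerable languages, then the degree of the equivalence problem cannot be lowered at all: already for the class of finite extensions of the halting problem it must be $\mathbf{0}''$. For iterative learning, degree $\mathbf{0}''$ is needed even when the numbering is not required to be universal. These results answer, in the negative, both questions of Jain and Stephan on learning in numberings with $K$-recursive equivalence problem.

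## 1 Introduction

In Gold's model of language learning [7], a machine reads a listing of an unknown recursively enumerable (r.e.) language and issues a sequence of grammars. For explanatory learning (**TxtEx**), this sequence has to settle on one correct grammar. For behaviourally correct learning (**TxtBc**) [3, 15], almost all of the grammars have to be correct, but they may keep changing. The second criterion is more powerful. The standard witness [14] is the class
$$\mathcal{K}=\{K\cup D : D \text{ is finite}\},$$
where $K$ is the halting problem.

The two criteria differ only because equivalence of grammars is undecidable. If it were decidable, a learner could replace each conjecture by the least equivalent one. In an acceptable numbering, equivalence is as hard as $K'$, the jump of $K$. It is therefore natural to ask how much of this undecidability learning really needs. The question belongs to the programme of describing learnability by properties of numberings, pursued by Wiehagen [17] and by Jain and Sharma [8].

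Freivalds, Kinber and Wiehagen [6] showed that one-one numberings suffice for explanatory learning of functions. Jain and Stephan [9] proved the same for languages, using numberings which are *universal*, that is, which contain all r.e. languages. They also introduced *Ke-numberings*, the universal numberings with $K$-recursive equivalence problem. They showed that these suffice for finite, prudent, conservative and non U-shaped explanatory learning, and asked whether they suffice for behaviourally correct learning and for iterative learning. For the first question they obtained a positive answer for vacillatorily learnable classes and a negative answer for non U-shaped learners. Concerning the second, Moelius and Zilles [12] found an iteratively learnable class which cannot be learnt iteratively in any one-one numbering.

We answer both questions and find the exact degrees involved. Our first result (Theorem 5) is a normal form: every class in **TxtBc** can be learnt in a *positive* numbering, one whose equivalence problem is r.e. Consequently, behaviourally correct learning is the same as explanatory learning modulo one fixed r.e. equivalence relation on grammars (Corollary 6). Positive equivalence relations also occur in the work of Belanger, Gao, Jain, Li and Stephan [1], but there they identify data rather than grammars.

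In contrast, every *universal* numbering in which $\mathcal{K}$ can be learnt has an equivalence problem Turing equivalent to $K'$ (Theorem 8). In particular, Ke-numberings do not suffice for behaviourally correct learning. The same holds for the class of finitely axiomatizable first-order theories (Remark 10), and there is a counterpart for learning functions (Theorem 11). On the other hand, Ke-numberings suffice for every learnable class whose index set is $K'$-recursive (Theorem 12).

An iterative learner remembers only its last conjecture. Although this criterion is weaker than explanatory learning, it makes greater demands on the hypotheses space. There is an iteratively learnable class for which *every* suitable numbering, universal or not, has an equivalence problem Turing equivalent to $K'$ (Theorem 15).

The table below collects the results. Say that an oracle $X$ suffices for a criterion if every class learnable under it can be so learnt in a numbering of the indicated kind with $X$-recursive equivalence problem. Then $X$ suffices if and only if it computes the set shown.

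**Summary of Major Results.**

| Criterion | Arbitrary numberings | Universal numberings | Reference |
|---|---|---|---|
| Explanatory | $\emptyset$ | $\emptyset$ | [9] |
| Finite | $K$ | $K$ | [9], Remark 14 |
| Behaviourally correct | $K$ | $K'$ | Theorems 5 and 8 |
| Iterative | $K'$ | $K'$ | Theorem 15 |

## 2 Notation and Preliminaries

For background in recursion theory we refer to Odifreddi [13] and Rogers [16].

The set of natural numbers is $\mathbb{N}$, the size of a set $D$ is $card(D)$, and $\subset$ means proper inclusion. We fix a recursive pairing function $\langle\cdot,\cdot\rangle$. A *numbering* $\psi$ is a partial recursive function of two arguments. The domain of $\psi_i$ is $W^\psi_i$, and $i$ is a *$\psi$-grammar* for this set. A further subscript $s$ on an r.e. set denotes the finite part enumerated within $s$ steps. We fix an acceptable numbering $\varphi$ and write $W_e$ for $W^\varphi_e$. The *index set* of a class $\mathcal{L}$ is $\{e: W_e\in\mathcal{L}\}$.

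The first two jumps of $K$ are $K'$ and $K''$. We use the limit lemma and the following standard facts. The set $\{e: W_e \text{ is infinite}\}$ is $\Pi_2$-complete. The sets $\{e : W_e \text{ is cofinite}\}$ and $K''$ are $\Sigma_3$-complete.

**Definition 1.** The *equivalence problem* of $\psi$ is $E_\psi=\{\langle i,j\rangle : W^\psi_i=W^\psi_j\}$. The numbering $\psi$ is *positive* if $E_\psi$ is r.e. It is *universal* if every r.e. set has a $\psi$-grammar. It is a *Ke-numbering* [9] if it is universal and $E_\psi\le_T K$.

The set $E_\psi$ is always $\Pi_2$, so $E_\psi\le_T K'$.

A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every member of $L$ occurs; here $\#$ is a pause symbol. The first $n$ entries of a text $T$ form $T[n]$. The set of numbers occurring in a sequence $\sigma$ is $\mathrm{content}(\sigma)$, and $Seg(L)$ is the set of finite sequences over $L\cup\{\#\}$. A *learner* is a partial recursive function from finite sequences to $\mathbb{N}\cup\{?\}$. To learn $L$, it must be defined on all of $Seg(L)$.

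**Definition 2.** [3, 7, 14] Let $M$ be a learner and $\psi$ a numbering.

(a) $M$ $\mathbf{TxtBc}_\psi$*-identifies* $L$ if, for every text $T$ for $L$, almost all $M(T[n])$ are $\psi$-grammars for $L$.

(b) $M$ $\mathbf{TxtEx}_\psi$*-identifies* $L$ if, on every text for $L$, its outputs converge to a $\psi$-grammar for $L$.

(c) $M$ $\mathbf{TxtFin}_\psi$*-identifies* $L$ if (b) holds and $M$ never changes an output other than ? on a text for $L$.

(d) $M$ is *iterative* if some partial recursive function computes $M(\sigma x)$ from $M(\sigma)$ and $x$. It $\mathbf{TxtIt}_\psi$*-identifies* $L$ if it is iterative and (b) holds.

For each of these criteria $\mathbf{I}$, a class is in $\mathbf{I}_\psi$ if one learner $\mathbf{I}_\psi$-identifies all its members. We write $\mathbf{I}$ for $\mathbf{I}_\varphi$, and $\mathbf{KeI}$ for the union of the $\mathbf{I}_\psi$ over all Ke-numberings $\psi$.

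**Lemma 3.** [2, 14] *If $M$ $\mathbf{TxtBc}_\psi$-identifies $L$, then there is a $\sigma\in Seg(L)$ such that $M(\sigma\tau)$ is a $\psi$-grammar for $L$ for all $\tau\in Seg(L)$. If $M$ $\mathbf{TxtEx}_\psi$-identifies $L$, one can also require $M(\sigma\tau)=M(\sigma)$ for these $\tau$.*

Such a $\sigma$ is called a *locking sequence* for $M$ on $L$.

## 3 Behaviourally Correct Learning in Positive Numberings

We start from the known fact that behaviourally correct learners can ignore the order of their data; see [4, 5]. A proof is included for completeness.

**Lemma 4.** *Let $\mathcal{L}\in\mathbf{TxtBc}$. There are uniformly r.e. sets $H(D,n)$, for finite $D$ and $n\in\mathbb{N}$, with the following property. For each $L\in\mathcal{L}$ there are a finite $C\subseteq L$ and an $m$ such that $H(D,n)=L$ whenever $C\subseteq D\subseteq L$ and $n\ge m$.*

**Proof.** Let $M$ learn $\mathcal{L}$. By the s-m-n theorem we may assume that $M$ is total and never outputs ?. Fix a recursive ordering $<$ of the finite sequences of type $\omega$. Let $Seg_n(D)$ consist of the members of $Seg(D)$ of length at most $n$. Put $x$ into $H(D,n)$ iff there is a $\sigma\in Seg_n(D)$ such that

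- $x\in W_{M(\sigma\tau)}$ for all $\tau\in Seg_n(D)$, and
- for each $\sigma'<\sigma$ in $Seg_n(D)$ there is a $\tau\in Seg_n(D)$ with $x\in W_{M(\sigma'\tau)}$.

Let $\sigma_0$ be a locking sequence for $M$ on $L\in\mathcal{L}$. For each $\sigma\le\sigma_0$ in $Seg(L)$, choose $\tau_\sigma\in Seg(L)$ with $W_{M(\sigma\tau_\sigma)}=L$. Take $C\subseteq L$ and $m$ such that $Seg_m(C)$ contains all these $\sigma$ and $\tau_\sigma$.

Suppose $C\subseteq D\subseteq L$ and $n\ge m$. Then $\sigma_0$ witnesses $L\subseteq H(D,n)$. Conversely, let $\sigma$ witness $x\in H(D,n)$. If $\sigma\le\sigma_0$, the first condition with $\tau=\tau_\sigma$ gives $x\in L$. Otherwise the second condition with $\sigma'=\sigma_0$ does. $\square$

In the next proof, a grammar is a path through larger and larger finite sets. Each step of a path must be licensed by $H$. A priority argument ensures that two paths which generate the same language run into each other.

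**Theorem 5.** *For every $\mathcal{L}\in\mathbf{TxtBc}$ there is a positive numbering $\psi$ with $\mathcal{L}\in\mathbf{TxtBc}_\psi$. If the index set of $\mathcal{L}$ is $\Sigma_3$, then $\psi$ can be chosen such that every infinite $W^\psi_i$ belongs to $\mathcal{L}$.*

**Proof.** Take $H$ from Lemma 4. For $q=\langle c,w\rangle$, let $C_q$ be the finite set with canonical index $c$, and let $L_q=H(C_q,card(C_q))$. The *cone* of $q$ consists of the finite sets $D$ with $C_q\subseteq D\subseteq L_q$. Let $Q$ be the set of all $q$ such that

- $L_q$ is infinite and contains $C_q$, and
- $H(D,n)=L_q$ for every $D$ in the cone of $q$ and every $n\ge card(D)$.

For the second assertion of the theorem, write "$L_q\in\mathcal{L}$" as $(\exists w')\,R(c,w')$ with $R$ in $\Pi_2$, and add $R(c,w)$ as a third condition.

In either case $Q$ is $\Pi_2$. So there is a recursive $g$ such that $q\in Q$ iff $W_{g(q)}$ is infinite. Every infinite $L\in\mathcal{L}$ equals $L_q$ for some $q\in Q$: enlarge the set $C$ of Lemma 4 inside $L$ until $card(C)\ge m$. Also, if $q,q'\in Q$ and $L_q\ne L_{q'}$, then the cones of $q$ and $q'$ are disjoint.

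*Nodes and paths.* We enumerate a directed graph whose nodes are pairs $(D,n)$ with $n\ge card(D)$. We say that such a node lies in a cone if $D$ does. At each stage, every finite set $D$ has exactly one *current* node, initially $(D,card(D))$. A node *exists* once it has been current.

To *move* a current node $(D,n)$ to a finite set $U\supset D$ means to draw an arrow from $(D,n)$ to the current node of $U$, and to make $(D,n+1)$ the current node of $D$. Thus each node gets at most one outgoing arrow. At each stage, the path from an existing node $p$ leads to a current node, called its *end*. Let $V_p$ be the union of all sets which ever appear on the path from $p$. Note that $V_p$ is infinite iff this path is infinite.

A current node may have an *owner* $q\in\mathbb{N}$; new nodes have none. When $q$ *claims* a current node, it becomes its owner, unless the node already has an owner smaller than $q$.

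*Construction.* At stage $s=\langle q,t\rangle$, let $k$ be the number of times $q$ has acted so far. The number $q$ *acts* if $card(W_{g(q),s})>k$ and there is a $U\subseteq\{0,\ldots,s\}$ such that

- $L_{q,k}\subseteq U$, and
- $D\subset U\subseteq H_s(D,n)$ for every current node $(D,n)$ owned by $q$.

In that case $q$ takes the least such $U$ and does the following.

1. If $q$ owns any current nodes, it moves all of them to $U$ and claims the current node of $U$.
2. For each existing node $(D,n)$ with $C_q\subseteq D\subseteq L_{q,k}$, it claims the end of the path from that node.

Each stage affects only finitely many nodes, so the construction is effective.

**Claim.**

(a) If $q\in Q$, then no arrow leaves the cone of $q$, and $q$ only owns nodes in its cone.

(b) The number $q$ acts infinitely often iff $q\in Q$.

(c) If the path from $p$ is infinite, then from some stage on its end is always owned by the same number $q$. This $q$ is the least member of $Q$ with $L_q=V_p$.

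(d) $V_p=V_{p'}$ iff the paths from $p$ and $p'$ have a common node.

(e) For each $q\in Q$ there is a finite $C\subseteq L_q$ such that $V_{(D,n)}=L_q$ for all nodes $(D,n)$ with $C\subseteq D\subseteq L_q$.

For (a), an arrow from a node $(D,n)$ in the cone leads to a set $U$ with $D\subset U\subseteq H(D,n)=L_q$, no matter who draws it. By induction, $q$ only claims ends of paths which start in its cone.

For (b), if $q\notin Q$, then $q$ acts at most $card(W_{g(q)})$ times. Suppose that $q\in Q$ acts only finitely often. Afterwards it acquires no new nodes, so the finite set of current nodes it owns becomes constant. By (a), each of these nodes $(D,n)$ satisfies $D\subseteq H(D,n)=L_q$. As $L_q$ is infinite, a suitable $U$ exists at all large stages. So $q$ acts again, a contradiction.

For (c), a node is moved only by its owner, who then claims the new end. Hence, once the end of a path has an owner, it has one after every later stage, and this owner never increases. So the owner of the end of an infinite path settles on some $q$. This $q$ draws almost all arrows of the path, and $q\in Q$ by (b). By (a), $V_p\subseteq L_q$. The path passes through supersets of $L_{q,k}$ for arbitrarily large $k$, so $V_p=L_q$.

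Now let $q'\in Q$ satisfy $L_{q'}=V_p$. Some node on the path lies in the cone of $q'$. Therefore $q'$ claims the end of the path in all its sufficiently late actions, and so $q\le q'$.

For (d), paths with a common node clearly have the same union. Conversely, suppose $V_p=V_{p'}$. If this set is finite, then each of the two paths ends in a node of this set which stays current forever. There is only one such node. If the set is infinite, then by (c) both ends eventually have the same permanent owner. Its next action moves them to the same node.

For (e), we may assume that $q$ is the least member of $Q$ with language $L_q$. By (a), numbers $q'<q$ in $Q$ never own a node in the cone of $q$. By (b), the numbers $q'<q$ outside $Q$ own only finitely many nodes during the whole construction. Choose $C$ in the cone of $q$ with more elements than the set of any of those nodes.

Consider a path starting at $(D,n)$, where $C\subseteq D\subseteq L_q$. It stays in the cone of $q$, and none of its nodes is ever owned by a number below $q$. Eventually $q$ claims its end. From then on $q$ owns the end and extends the path at each action. By (b) and (c), $V_{(D,n)}=L_q$. This proves the claim.

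Let $p_0,p_1,\ldots$ be a recursive one-one enumeration of the nodes which ever exist, and let $W^\psi_i=V_{p_i}$. By (d), $\psi$ is positive. On input $\sigma$, the new learner outputs the index of the node of $\mathrm{content}(\sigma)$ which is current at stage $|\sigma|$. By (e), it learns every infinite $L\in\mathcal{L}$.

If $L\in\mathcal{L}$ is finite, then $H(L,n)=L$ for all large $n$, and for these $n$ the node $(L,n)$ cannot be moved. So some node $p$ of $L$ stays current forever. Then $V_p=L$, and the learner converges to the index of $p$ on every text for $L$. $\square$

**Corollary 6.** *There is an r.e. equivalence relation $\approx$ such that $i\approx j$ implies $W_i=W_j$ and the following holds. Every $\mathcal{L}\in\mathbf{TxtBc}$ has a $\mathbf{TxtBc}$-learner $M$ with $M(T[n])\approx M(T[n+1])$ for all texts $T$ for members of $\mathcal{L}$ and almost all $n$.*

**Proof.** The construction for the first assertion of Theorem 5 is uniform in a program for the original learner. Part (d) of the claim holds for every such program. Translate all the resulting numberings effectively into $\varphi$. Let $\approx$ be the equivalence relation generated by the translations of those pairs of grammars whose paths meet. $\square$

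## 4 Behaviourally Correct Learning in Universal Numberings

In an arbitrary universal numbering, one may need the oracle $K'$ to find a grammar for a given set. This is an obstacle to proving $K'\le_T E_\psi$, as the reduction would use the very oracle it is meant to compute. The next lemma removes the obstacle. Its use of enumeration times is in the spirit of Martin's proof that effectively simple sets are complete [11]. The additional point is to chain infinitely many instances, so that each supplies the advice needed for the next.

**Lemma 7.** *Let $K\le_T E\le_T K'$. Suppose that $S$ is r.e. in $E$, that $c$ is a total $K'$-recursive function, and that, for all $e$,*
$$W_e\text{ is cofinite}\iff c(e)\in S.$$
*Then $K'\le_T E$.*

**Proof.** Composing $c$ with a many-one reduction, we may assume instead that
$$\varphi^{K'}_e(e)\!\downarrow\iff c(e)\in S.$$
Let $S_0\subseteq S_1\subseteq\cdots$ be an $E$-recursive enumeration of $S$. Let $c_t$ and $K'_t$ be $K$-recursive approximations to $c$ and $K'$. Let $m(e,n)$ be the least $t_0$ such that $c_t(e)=c(e)$ and $K'_t(n)=K'(n)$ for all $t\ge t_0$. The function $m$ is total and $K'$-recursive.

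There is a recursive sequence $e_0,e_1,\ldots$ such that, for all $n$ and $x$,
$$\varphi^{K'}_{e_n}(x)\!\downarrow\iff c(e_n)\notin S_{m(e_{n+1},n)}.\tag{1}$$
Indeed, the right side is decidable in $K'$ from $e_n$, $e_{n+1}$ and $n$. Let $p(a,n)$ be an oracle program which computes $\varphi_a(n)$ and $\varphi_a(n+1)$, and halts iff the right side holds for these two values. By the recursion theorem there is an $a$ with $\varphi_a(n)=p(a,n)$ for all $n$. Put $e_n=p(a,n)$.

If $c(e_n)\in S_{m(e_{n+1},n)}$, then $\varphi^{K'}_{e_n}(e_n)$ diverges by (1), and so $c(e_n)\notin S$, which is absurd. Hence the right side of (1) holds. It follows that $c(e_n)$ does enter $S$, but only after stage $m(e_{n+1},n)$.

Given $c(e_n)$, the oracle $E$ can therefore find a $t$ with $c(e_n)\in S_t$. As $K\le_T E$, it can then compute
$$K'(n)=K'_t(n)\quad\text{and}\quad c(e_{n+1})=c_t(e_{n+1}).$$
Starting from the single constant $c(e_0)$, it computes all of $K'$. $\square$

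We prove the lower bound for a family of classes which includes $\mathcal{K}$. An *enumeration operator* $\Gamma$ is given by an r.e. set of pairs $(x,D)$ with $D$ finite; one has $x\in\Gamma(X)$ iff $D\subseteq X$ for one of these pairs $(x,D)$. Call $\Gamma$ *faithful* if there is a recursive $h$ such that
$$h(x)\in\Gamma(X)\iff x\in X\qquad\text{for all }x\text{ and all }X\supseteq K.$$
Let $\mathcal{K}_\Gamma=\{\Gamma(K\cup D): D\text{ is finite}\}$. The identity operator is faithful and gives $\mathcal{K}$.

Jain and Stephan [9, Theorem 34] used the cofiniteness problem against non U-shaped learners, whose overgeneralizations are limited by definition. We use their idea, together with the observation that on a suitable part of $K$ *no* learner can afford to overgeneralize.

**Theorem 8.** *Let $\Gamma$ be faithful and suppose $\mathcal{K}_\Gamma\in\mathbf{TxtBc}_\psi$. Then $K\le_T E_\psi$. If $\psi$ is universal, then $E_\psi\equiv_T K'$.*

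**Proof.** Let $M$ be the learner, and let $\sigma$ be a locking sequence for $M$ on $\Gamma(K)$. By faithfulness, $\Gamma(K\cup\{x\})\neq\Gamma(K)$ iff $x\notin K$. Since $M$ learns both sets, $x\notin K$ iff there is a $\tau\in Seg(\Gamma(K\cup\{x\}))$ such that $M(\sigma\tau)$ is a grammar not equivalent to $M(\sigma)$. So the complement of $K$ is r.e. in $E_\psi$, and $K\le_T E_\psi$.

Let $Y=\{\langle e,x\rangle : x\in W_e\}$. Choose uniformly recursive functions $r_a$ with $r_a(y)\in K\iff y\in W_a$. By the recursion theorem there is an $a$ such that $W_a$ is enumerated as follows, where $r=r_a$.

> At stage $s$, enumerate $Y_s$. Then search for $s$ steps for a finite set $F$, a sequence $\tau\in Seg(\Gamma(K\cup r(F)))$ and a number $y\notin Y_s\cup F$ such that $h(r(y))\in W^\psi_{M(\sigma\tau)}$. If they are found, enumerate $F$ and stop forever.

Suppose the search succeeds at stage $s$. Then $W_a=Y_s\cup F$, so $r(F)\subseteq K$ and $\tau\in Seg(\Gamma(K))$. Since $\sigma$ is a locking sequence, $h(r(y))\in\Gamma(K)$. Thus $r(y)\in K$ and $y\in W_a$, contrary to the choice of $y$.

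So the search never succeeds. Hence $W_a=Y$, and for all finite $F$, all $\tau\in Seg(\Gamma(K\cup r(F)))$ and all $y$,
$$h(r(y))\in W^\psi_{M(\sigma\tau)}\ \Longrightarrow\ y\in Y\cup F.\tag{2}$$

Let $B_e=\Gamma(K\cup\{r(\langle e,x\rangle):x\in\mathbb{N}\})$. We show that
$$W_e\text{ is cofinite}\iff(\exists\tau\in Seg(B_e))\,[M(\sigma\tau)\text{ is a }\psi\text{-grammar for }B_e].\tag{3}$$
If $W_e$ is cofinite, then almost all $r(\langle e,x\rangle)$ are in $K$. So $B_e\in\mathcal{K}_\Gamma$. As $\sigma$ extends to a text for $B_e$, a suitable $\tau$ exists.

Conversely, let $\tau$ be as in (3). Its content is finite, so $\tau\in Seg(\Gamma(K\cup r(F)))$ for some finite $F$. The set $B_e$ contains $h(r(\langle e,x\rangle))$ for every $x$. By (2), every $\langle e,x\rangle$ is in $Y\cup F$. Hence $W_e$ is cofinite.

Now assume that $\psi$ is universal. Let $b(e)$ be the least $\psi$-grammar for $B_e$. The sets $B_e$ are uniformly r.e., so $b$ is total and $K'$-recursive. The set
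$$S=\{\langle e,i\rangle : (\exists\tau\in Seg(B_e))\,[M(\sigma\tau)\in\mathbb{N}\text{ and }\langle M(\sigma\tau),i\rangle\in E_\psi]\}$$
is r.e. in $E_\psi$. By (3), $W_e$ is cofinite iff $\langle e,b(e)\rangle\in S$. Lemma 7 gives $K'\le_T E_\psi$. $\square$

The class $\mathcal{K}$ is in **TxtBc**, as one can conjecture $K\cup\mathrm{content}(\sigma)$ on input $\sigma$. This settles the first question of [9].

**Corollary 9.** $\mathbf{KeTxtBc}\subset\mathbf{TxtBc}$.

**Remark 10.** Consider the finitely axiomatizable first-order theories in the language of arithmetic with one extra unary predicate $P$. One learns them by conjecturing the deductive closure of the sentences seen so far. The numbering by finite sets of axioms is positive.

Let $\kappa$ be a $\Sigma_1$ formula defining $K$. Let $\Gamma(X)$ be the theory generated by Robinson's arithmetic, the axiom $(\forall x)[\kappa(x)\to P(x)]$, and the sentences $P(n)$ for $n\in X$. For $X\supseteq K$, the standard model with $P$ interpreted as $X$ satisfies $\Gamma(X)$. So $\Gamma$ is faithful, with $h(n)$ the code of $P(n)$. By $\Sigma_1$-completeness, $\Gamma(K\cup D)=\Gamma(D)$, which is finitely axiomatizable. Thus every universal numbering in which these theories can be learnt has an equivalence problem Turing equivalent to $K'$.

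The phenomenon does not depend on the absence of negative data. In function learning, the learner reads $f(0),f(1),\ldots$ and must almost always output a program for $f$. Let $\mathcal{S}$ be the class of recursive functions $f$ such that $\varphi_{f(0)}(x)\!\downarrow=f(x)$ for almost all $x$. This class is behaviourally correctly learnable: one patches the program $f(0)$ with the values seen.

**Theorem 11.** *Suppose that $\psi$ contains all total recursive functions and that $\mathcal{S}$ is behaviourally correctly learnable in $\psi$. Let $E=\{\langle i,j\rangle:\psi_i=\psi_j\}$. Then $K\oplus E\equiv_T K'$. In particular, $E\not\le_T K$.*

**Proof.** Let $M$ be the learner. Given $e$, use the recursion theorem to define $\varphi_p$ in rounds. At the start of a round, $\varphi_p$ is a finite sequence $\sigma$; initially $\sigma$ consists of $p$ alone. During the round, set $\varphi_p(x)=0$ for each $x\ge|\sigma|$ found in $W_e$. Meanwhile, search for $n$ and $x\ge|\sigma|+n$ such that $\psi_{M(\sigma0^n)}(x)\!\downarrow=0$ while $\varphi_p(x)$ is still undefined. If they are found, set $\varphi_p(x)=1$, fill the gaps in the finite domain of $\varphi_p$ with zeroes, and start a new round.

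With infinitely many rounds, $\varphi_p$ would be a member of $\mathcal{S}$ on which $M$ errs infinitely often. So there is a last round. Its initial sequence $\sigma_e$ can be computed from $e$ using $K$. Let $f_e=\sigma_e0^\infty$.

If $W_e$ is cofinite, then $f_e\in\mathcal{S}$, so some $M(\sigma_e0^n)$ is a program for $f_e$. Conversely, if $M(\sigma_e0^n)$ is a program for $f_e$, then $W_e$ contains all $x\ge|\sigma_e|+n$, since the last round does not end.

The least $\psi$-program $b(e)$ for $f_e$ is computable from $K'$, and $E$ is $\Pi_2$. Apply Lemma 7 with the oracle $K\oplus E$, the function $c(e)=\langle\sigma_e,b(e)\rangle$ and the set $\{\langle\sigma,i\rangle:(\exists n)\,[\langle M(\sigma0^n),i\rangle\in E]\}$. $\square$

## 5 Classes Learnable in Ke-Numberings

The proof of Theorem 8 exploits that it is hard to tell whether a given language belongs to the class. Every counterexample must have this feature.

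**Theorem 12.** *If $\mathcal{L}\in\mathbf{TxtBc}$ and the index set of $\mathcal{L}$ is $K'$-recursive, then $\mathcal{L}\in\mathbf{KeTxtBc}$.*

**Proof.** By Theorem 5, $\mathcal{L}$ is learnable in a positive numbering $\psi$ whose infinite members are exactly those of $\mathcal{L}$. Let $J$ be the set of minimal $\varphi$-grammars of the infinite r.e. sets outside $\mathcal{L}$. Then $J\le_T K'$, so $J$ has a $K$-recursive approximation $J_s$.

The statement "$t$ is least such that $e\in J_s$ for all $s\ge t$" is $\Pi_2$. Take a recursive $g$ such that it holds iff $W_{g(e,t)}$ is infinite, and put
$$U_{e,t}=\{x\in W_e : x<card(W_{g(e,t)})\}.$$
Each infinite r.e. set outside $\mathcal{L}$ occurs exactly once among the $U_{e,t}$. All other $U_{e,t}$ are finite.

Let $\eta$ interleave $\psi$, the sets $U_{e,t}$ and a list of all finite sets. Then $\eta$ is universal and $\mathcal{L}\in\mathbf{TxtBc}_\eta$. Two distinct $\eta$-grammars are equivalent iff they come from equivalent $\psi$-grammars or generate the same finite set. So $E_\eta$ is $\Sigma_2$. As it is also $\Pi_2$, it is $K$-recursive. $\square$

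**Remark 13.** Let $A$ be r.e. and consider the class of finite extensions of $A$. If $A''\le_T K'$, then its index set is $K'$-recursive, so the class is in **KeTxtBc**. The same holds if $A$ is maximal. In that case each $W_e\supseteq A$ satisfies exactly one of the two $\Sigma_3$ conditions "$W_e-A$ is finite" and "$W_e$ is cofinite". There are Turing complete maximal sets [10], so in the definition of $\mathcal{K}$ one cannot replace $K$ by an arbitrary r.e. set of the same Turing degree.

## 6 Finite and Iterative Learning

**Remark 14.** Jain and Stephan proved $\mathbf{TxtFin}=\mathbf{KeTxtFin}$ [9, Theorem 15]. A small change in their proof of [9, Theorem 11] shows that the oracle $K$ is necessary, even without universality.

Suppose $M$ $\mathbf{TxtFin}_\psi$-identifies the nonempty sets $L$ with $W_x=L$ for all $x\in L$. Given $i$, the double recursion theorem provides distinct $e_1,e_2$ as follows. Initially $W_{e_k}=\{e_k\}$ for $k=1,2$. If $i\in K$ and $M$ issues grammars $v_1,v_2$ on the texts $e_1^\infty,e_2^\infty$, then both sets become $\{e_1,e_2\}$. Both grammars must be issued, since otherwise $M$ fails on one of the singletons. They are equivalent iff $i\in K$. So $K\le_T E_\psi$.

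For iterative learning, the degree of the equivalence problem cannot be lowered. This settles the question in [9, Remark 24].

**Theorem 15.** *There is a class $\mathcal{L}\in\mathbf{TxtIt}$ such that $E_\psi\equiv_T K'$ for every numbering $\psi$ with $\mathcal{L}\in\mathbf{TxtIt}_\psi$. In particular, $\mathbf{KeTxtIt}\subset\mathbf{TxtIt}$.*

The class is the union of the classes of Lemmas 16 and 17, built on the even and the odd numbers respectively. The first datum shows which of the two learners to use, so the union is iteratively learnable. It remains to prove the lemmas.

By padding, an iterative learner using $\varphi$ can keep a state in its conjecture, provided that this state converges. For an iterative learner $N$, let $N^\#(\sigma)$ be $N(\sigma\#^n)$ for the least $n$ with $N(\sigma\#^n)=N(\sigma\#^{n+1})$. The function $N^\#$ is partial recursive, and its value is the limit of $N$ on $\sigma\#^\infty$. Note also that if $N(\alpha x)=N(\alpha)$, then inserting $x$ directly after $\alpha$ affects no later conjecture.

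**Lemma 16.** *There is an $\mathcal{L}_1\in\mathbf{TxtIt}$ such that $\mathcal{L}_1\in\mathbf{TxtIt}_\psi$ implies $K\le_T E_\psi$.*

**Proof.** Take disjoint infinite recursive sets $P_0,P_1,P_2$. Let the elements $a\in P_0$ code the pairs $(i,B)$ with $i\in\mathbb{N}$ and $B\subseteq P_1\cup P_2$ finite. Given such an $a$, let $y_k=\min(P_k-B)$ for $k=1,2$. The class $\mathcal{L}_1$ contains $P_1$, $P_2$ and, for each $a$,

- the set $B\cup\{a\}$, if $i\notin K$;
- the sets $B\cup\{a,y_1\}$ and $B\cup\{a,y_2\}$, if $i\in K$.

The learner sets $k=2$ if the first number it sees is in $P_2$, and $k=1$ otherwise. It conjectures $P_k$ until it sees a number outside $P_k$. From that number on it stores all data. Once it has seen $a$, it conjectures $B\cup\{a,y_{3-k}\}$ if $y_{3-k}$ has been stored, and $B\cup\{a\}\cup\{y_k : i\in K\}$ otherwise. As $y_{3-k}\notin P_k$, this element cannot be missed. So the learner succeeds.

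Let $N$ $\mathbf{TxtIt}_\psi$-identify $\mathcal{L}_1$. Fix locking sequences $\alpha_k$ for $N$ on $P_k$, and let $B=\mathrm{content}(\alpha_1\alpha_2)$. Given $i$, let $a$ code $(i,B)$ and put $v_k=N^\#(\alpha_k\alpha_{3-k}a)$. If $i\notin K$, both $v_k$ are grammars for $B\cup\{a\}$. If $i\in K$, then $v_k$ is a grammar for $B\cup\{a,y_k\}$, because $N(\alpha_ky_k)=N(\alpha_k)$. So $i\notin K$ iff $\langle v_1,v_2\rangle\in E_\psi$. $\square$

In the second lemma, the learner is driven to two grammars $u$ and $v$. The grammar $u$ has to follow a growing language. The grammar $v$ is reached after the learner has forgotten some data. It has to catch up whenever the language pauses, but it is punished if it runs ahead. So $u$ and $v$ are equivalent exactly when there are infinitely many pauses.

**Lemma 17.** *There is an $\mathcal{L}_2\in\mathbf{TxtIt}$ such that $\mathcal{L}_2\in\mathbf{TxtIt}_\psi$ implies $K'\le_T K\oplus E_\psi$.*

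**Proof.** Let $d$ range over the codes of triples $(N,\psi,i)$, where $N$ is an iterative learner, $\psi$ is a numbering and $i\in\mathbb{N}$. Take pairwise disjoint, infinite, uniformly recursive sets $O_{d,j}$. We describe a construction for each $d$, writing $O_j$ for $O_{d,j}$.

*Construction.* We enumerate a set $L$ in phases $j=1,2,\ldots$. Each phase starts with a sequence $\rho$ whose content is the current $L$, and with $\alpha$ empty. Initially $L=\{a\}$ and $\rho=a$, where $a=\min(O_0)$.

Throughout a phase, we search for an $x\in L\cup\{\#\}$ such that $N(\rho)$ and $N(\rho x)$ are defined and different. If one is found, the phase is broken off. We then replace $\rho$ by $\rho x$ followed by a list of the current $L$, and the next phase begins.

In parallel with this search, phase $j$ executes the steps below. To *test* $x$ means to compute $N(\alpha)$ and $N(\alpha x)$ and, if they differ, to replace $\alpha$ by $\alpha x$ and jump to step 1.

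1. Extend $\alpha$ by the elements of $L\cap O_j$ and by the least element of $O_j$ not yet in $\alpha$. Enumerate $\mathrm{content}(\alpha)$ into $L$. Compute $u=N(\rho)$ and $v=N^\#(\alpha\rho)$.
2. Wait for a time $s$ at which $u,v\in\mathbb{N}$ and $W^\psi_{u,s}=W^\psi_{v,s}=L$.
3. Start a new *run*. Runs are numbered $r=1,2,\ldots$ across all phases. Let $z<y_0<y_1<\cdots$ be the elements of $O_j$ not yet in $L$. Test $z$. Then do the following for $n=0,1,\ldots$
   - Test $y_n$, and then enumerate it into $L$. Let $s$ be the current time.
   - If $y_0\in W^\psi_{v,s}$, then *declare* $z$ and halt the whole construction for $d$.
   - Otherwise, if $card(W_{i,s})\ge r$, go to step 2.

Let $R_r$ be the set enumerated into $L$ by run $r$, and let $R_0=\emptyset$. We also enumerate a set $S$. Elements which enter $L$ outside a run enter $S$ at once. The set $R_r$ enters $S$ when run $r$ is left for step 1, step 2 or a new phase. A declared $z$ also enters $S$; note that it never enters $L$.

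*The class.* Call $d$ *admissible* if $N$ $\mathbf{TxtIt}_\psi$-identifies every $O_j$ with $j\ge1$. For admissible $d$, all computations in tests converge. Moreover, each phase enters step 1 only finitely often. Otherwise the values of $\alpha$ would form a text for $O_j$ on which $N$ diverges. So exactly one of the following outcomes occurs. In the first four we define a language $T_d$.

(A) There are infinitely many phases. Let $T_d=L=S$.

(B) The construction halts in a run $r$. Let $T_d=S=(L-R_r)\cup\{z\}$.

(C) The last phase stays forever in step 1 or in step 2. Let $T_d=L=S$, a finite set.

(D) Some run $r$ goes on forever. Let $T_d=L=S\cup R_r$; here $R_r$ is infinite.

(E) The last phase contains infinitely many runs.

Let $\mathcal{L}_2$ consist of all $O_{d,j}$ with $j\ge1$, and of all $T_d$ for admissible $d$ with one of the outcomes (A)–(D).

*The class is iteratively learnable.* The learner ignores pauses. The first number it sees lies in some $O_{d,j}$, and it stores $d$ and $j$. If $j\ge1$, it conjectures $O_j$ as long as all data lie in $O_j$. On the first datum outside $O_j$, or at once if $j=0$, it enters state $0$. It then processes this and all later data. Its states and conjectures are:

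- state $r\in\mathbb{N}$, with conjecture $S\cup R_r$;
- state *all*, with conjecture $L$;
- state *halt*, with conjecture $S$.

To process $x$, it simulates the construction until $x$ enters $L$ or is declared. If $x$ is declared, it goes to *halt*. Otherwise, from a state $r\in\mathbb{N}$, it goes to *all* if $x\in O_k$ for some $k>j$, and it goes to $r'$ if $x\in O_j$ was enumerated by a run $r'>r$. In all other cases the state is unchanged.

The sets $O_j$ are clearly learnt. On a text for $T_d$, every simulation terminates, and processing begins at the latest when $a$ appears. The state converges, because phase $j$ has only finitely many runs. In outcomes (A) and (C), every state has a correct conjecture. In outcomes (B) and (D), let $k$ be the last phase, so that $j\le k$.

- In (B) with $j<k$, the datum $z\in O_k$ is processed. So the final state is *halt*.
- In (B) with $j=k$, the state *all* is never entered. Neither is the state of the last run, whose elements are not in $T_d$. Every other state conjectures $S$.
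- In (D) with $j<k$, nothing is declared, and an element of $O_k$ leads to *all*.
- In (D) with $j=k$, infinitely many elements of the last run $r$ are processed. So the final state is $r$.

In each case the final conjecture is correct.

*The lower bound.* Let $N$ $\mathbf{TxtIt}_\psi$-identify $\mathcal{L}_2$. For every $i$, the code $d$ of $(N,\psi,i)$ is admissible. We use two facts.

(F1) If a phase goes on forever and $N$ learns $L$, then $N(\rho)$ is a grammar for $L$. Indeed, $N(\rho x)=N(\rho)$ for all $x\in L\cup\{\#\}$, and $N$ is iterative.

(F2) At any time in steps 2 and 3, let $G$ satisfy $\mathrm{content}(\alpha\rho)\subseteq G\subseteq L$ for the current $L$. Then $N$ converges to $v$ on some text for $G$. The same holds for $G\cup\{z\}$ once $z$ has passed its test. Indeed, all elements outside $\mathrm{content}(\alpha\rho)$ have passed a test with the current $\alpha$. So they can be inserted after $\alpha$ in $\alpha\rho\#^\infty$.

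Outcome (A) is impossible, as the values of $\rho$ would form a text for $T_d$ on which $N$ diverges. Outcome (B) is impossible, as by (F2) $v$ would be a grammar for $T_d$, although $y_0\in W^\psi_v-T_d$.

Outcome (C) is also impossible. The sequences $\rho\#^\infty$ and $\alpha\rho\#^\infty$ in step 1 use only data from $T_d$. If that step never ended, the second would be a text for $T_d$, so both computations would converge after all. If step 2 never ended, then by (F1) and (F2) both $u$ and $v$ would be grammars for the finite set $L$, and the wait would end.

So the outcome is (D) or (E). In both cases step 1 is completed at least once and only finitely often. Hence the final values $u_i,v_i$ of $u,v$ can be computed from $i$ with oracle $K$.

In outcome (D), $W_i$ has fewer than $r$ elements. By (F1), $W^\psi_{u_i}=L$, which contains the element $y_0$ of the last run. But $y_0\notin W^\psi_{v_i}$, since the construction does not halt. So $u_i$ and $v_i$ are not equivalent.

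In outcome (E), almost all runs are left for step 2, so $W_i$ is infinite. Step 2 is passed at arbitrarily late times, so $W^\psi_{u_i}=W^\psi_{v_i}$.

Thus $W_i$ is infinite iff $\langle u_i,v_i\rangle\in E_\psi$, and $K'\le_T K\oplus E_\psi$. $\square$

**Remark 18.** As Definition 2 permits, the learner in Lemma 17 may be undefined on data from outside its class. We do not know whether every class with a *total* iterative learner belongs to **KeTxtIt**.
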